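\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hx}{\hat{\mathbf{x}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short proof of the reduced c-squashed entanglement bound\\
on the device-independent conference key}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Horodecki, Winczewski, and Das that the reduced c-squashed entanglement upper bounds the rate of device-independent conference key agreement. As in the original statement, the devices are independent and identically distributed with finitely many outputs, one tuple of inputs generates the key, and the adversary is quantum and may be infinite dimensional. The proof consists of one chain-rule expansion, adapted from the classical converse of Csisz\'ar and Narayan, and the Alicki--Fannes--Winter mixing argument applied to one classical register. It needs no theory of secrecy monotones, no bound on the amount of communication, and no continuity bound for the multipartite information. It also gives an explicit bound for any finite number of devices.
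\end{abstract}

\maketitle

\section{Introduction}

Secret communication within a group of users is one of the basic services expected from a quantum internet~\cite{Wehner2018}. Protocols descending from that of Bennett and Brassard~\cite{BB84} provide it as long as the hardware follows its specification. Device-independent (DI) protocols instead infer security from the observed statistics~\cite{E91,Pironio2009}. In DI conference key agreement (DI-CKA), $N$ parties use untrusted devices in this way to obtain one common secret key~\cite{RMW18}.

Upper bounds on the DI key secure against a quantum adversary were first found for two parties~\cite{KWW20,CFH21,AL21,FBL21,KHD21}. They were extended to DI-CKA by Horodecki, Winczewski, and Das~\cite{HWD22} and, in parallel, by Philip, Kaur, Bierhorst, and Wilde~\cite{PKBW23}. This paper concerns the main theorem of Ref.~\cite{HWD22} [Eq.~(1) and Theorem~2 there]. The parties share independent and identically distributed (iid) copies of a device $(\rho,\mc M)$ with finitely many outputs, and they generate the key from one input tuple $\hx$. The theorem bounds their key rate by the reduced c-squashed entanglement:
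\begin{align}
&K^{iid,\hx}_{DI,dev}(\rho,\mc M)\nonumber\\
&\quad\le\frac1{N-1}\inf_{(\sigma,\mc L)=(\rho,\mc M)}\ \inf_{\Lambda}\ I(A_1:\ldots:A_N|E').
\label{eq:intro}
\end{align}
The first infimum runs over devices with the honest statistics. The second runs over channels $\Lambda:E\to E'$ on a purifying system $E$ of $\sigma$. The registers $A_i$ hold the outputs for the input $\hx$, and $I$ is the multipartite conditional mutual information.

The proof in Ref.~\cite{HWD22} follows the axiomatic method of Christandl \emph{et al.}~\cite{CEHHOR}. It checks that $\inf_\Lambda I$ is monotone under local operations and under public communication, asymptotically continuous (by Ref.~\cite{Shi17}), normalized, and subadditive. It then invokes a general theorem on secrecy monotones. That theorem relies on a reduction to protocols with linear communication, and both have to be extended to an infinite-dimensional adversary. Reference~\cite{PKBW23} bounds the key by a related quantity. It too draws on local data processing and uniform continuity for the multipartite information, together with chain rules for it.

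Our proof evaluates the multipartite information only on the input of the protocol. We merge the $N$ final keys into one variable $K$, equal to their common value if they agree and to $0$ otherwise. Each party then knows $K$ up to one bit, however often the protocol fails. We list the public messages, then $K$, then the private data of the parties, and expand $I$ along this list by the chain rule. The term of $K$ is at least $N-1$ times the adversary's uncertainty about $K$, minus $N$ bits. Every other term is nonnegative. What remains is to note that an almost secret variable has almost full conditional entropy.

The closest earlier argument is the converse of Csisz\'ar and Narayan for classical sources~\cite{CN04} (see also Ref.~\cite{NT16}). The order of the list and the count that produces $N-1$ are theirs. We observe that this expansion survives conditioning on a quantum system, and we replace their use of Fano's inequality by the choice of $K$, which is a relative of the error indicator in Fano's proof. The last step is the mixing argument of Alicki and Fannes~\cite{AF04} in the form due to Winter~\cite{Win16}, which we reproduce in full. Degrading the adversary by a channel is an idea of Maurer and Wolf~\cite{MW99}. Other direct converses with the factor $1/(N-1)$ are known for a classical adversary~\cite{TW15} and for networks of Greenberger--Horne--Zeilinger states in which the adversary sees only the messages~\cite{Sun26}. Neither setting includes quantum side information.

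Section~\ref{sec:setup} fixes the definitions and lists the textbook facts about entropy that we use. Section~\ref{sec:bound} proves Eq.~\eqref{eq:intro} and its variants, and Section~\ref{sec:conclusion} concludes. Two short appendices treat routine points of the model.

\section{Device-independent key rate and conditional entropy}\label{sec:setup}

In this section we recall the scenario of Ref.~\cite{HWD22}. Throughout, $N\ge2$, logarithms are binary, classical registers are finite, and quantum systems have separable Hilbert spaces.

A \emph{source} is a state $\zeta_{A_1\ldots A_NE}$ in which party $i$ holds the classical register $A_i$ and the adversary, Eve, holds the quantum system $E$. A \emph{protocol} $\mc P$ is a finite sequence of local operations and public communication (LOPC)~\cite{CEHHOR}. It leaves party $i$ with a key register $K_i$. Eve is left with $F=TE$, where $T=(C_1,\ldots,C_m)$ is the list of messages. The output is an \emph{$\eps$-secure key with $d$ values} if its trace distance $\frac12\|\cdot\|_1$ from an ideal state
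\begin{equation}
\frac1d\sum_{k=0}^{d-1}\proj{k\ldots k}_{K_1\ldots K_N}\otimes\tau_F
\label{eq:ideal}
\end{equation}
is at most $\eps$ for some state $\tau_F$. We write $\kappa^\eps_n(\mc P,\zeta)$ for the supremum of $\frac1n\log d$ over those $d$ for which $\mc P(\zeta^{\otimes n})$ is such a key, and set it to zero if there are none. The device-dependent key rate is
\begin{equation}
K_{DD}(\zeta):=\inf_{\eps>0}\limsup_{n\to\infty}\sup_{\mc P}\kappa^\eps_n(\mc P,\zeta).
\end{equation}

Since the parties start with classical data, the usual classical description of a protocol loses no generality (see Appendix~\ref{app:protocols}).

\begin{observation}\label{obs:normal}
If a protocol yields an $\eps$-secure key with $d$ values from a source, then so does a protocol of the following form. Party $i$ holds $V_i=(A_i,R_i)$, where the finite random seeds $R_i$ are independent of each other and of the source. Each message $C_r$ is a function of $V_j$ and the earlier messages, for some $j=j(r)$. Each key $K_i\in\{0,\ldots,d-1\}$ is a function of $V_i$ and $T$.
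\end{observation}

A \emph{device} $(\sigma,\mc L)$ consists of an $N$-partite state $\sigma$ and a local measurement for each of the finitely many inputs of each party. An input tuple $\mathbf x$ selects a tuple of measurements $\mc L(\mathbf x)$. We write $(\sigma,\mc L)=(\rho,\mc M)$ if the two devices have the same output distribution for every $\mathbf x$, and $(\sigma,\mc L)\approx_\eps(\rho,\mc M)$ if these distributions are $\eps$-close. Given a tuple of measurements $\mathrm L$, let $\zeta[\sigma,\mathrm L]$ be the source obtained by performing $\mathrm L$ on a purification of $\sigma$ and giving the purifying system to Eve.

\begin{definition}[\cite{HWD22}]\label{def:rate}
The iid DI conference key rate of $(\rho,\mc M)$ with the key-generating input $\hx$ is
\begin{align}
&K^{iid,\hx}_{DI,dev}(\rho,\mc M):=\inf_{\eps>0}\limsup_{n\to\infty}\sup_{\mc P}\nonumber\\
&\qquad\inf_{(\sigma,\mc L)\approx_\eps(\rho,\mc M)}\kappa^\eps_n\big(\mc P,\zeta[\sigma,\mc L(\hx)]\big).
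\label{eq:rate}
\end{align}
\end{definition}

For a classical register $Y$ and any system $F$, let
\begin{equation}
S(Y|F):=H(Y)-D(\rho_{YF}\|\rho_Y\otimes\rho_F),
\label{eq:entropy}
\end{equation}
where $H$ is the Shannon entropy and $D$ the relative entropy. This equals $S(YF)-S(F)$ whenever $S(F)<\infty$. We use the following standard facts, in which $Y$ and $Z$ are classical. They hold for $F$ of any dimension (see Appendix~\ref{app:infinite}).
\begin{itemize}
\item[(S1)] $0\le S(Y|F)\le H(Y)$, with equality on the right for product states. Conditional entropy is additive on tensor products, and $S(Y|ZF)$ is the average of $S(Y|F)$ over the values of $Z$. In particular, $S(Y|ZF)\le\log s$ if each value of $Z$ leaves at most $s$ possible values of $Y$.
\item[(S2)] $S(YZ|F)=S(Z|F)+S(Y|ZF)$ (chain rule).
\item[(S3)] $S(Y|ZF)\le S(Y|F)$ (strong subadditivity~\cite{LR73}).
\end{itemize}
For a source $\zeta$ we set
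\begin{align}
I(A_1:\ldots:A_N|E)&:=\sum_{i=1}^N S(A_i|E)-S(A_1\ldots A_N|E),\nonumber\\
I_\downarrow(\zeta)&:=\inf_{\Lambda}I(A_1:\ldots:A_N|E')_{\Lambda(\zeta)},
\end{align}
where $\Lambda:E\to E'$ runs over channels. Both quantities are nonnegative by (S2) and (S3).

\begin{definition}[\cite{HWD22}]
The reduced c-squashed entanglement of a state $\sigma$ with measurements $\mathrm L$ is $E^c_{sq}(\sigma,\mathrm L):=I_\downarrow(\zeta[\sigma,\mathrm L])$.
\end{definition}

\section{Bound by the reduced c-squashed entanglement}\label{sec:bound}

In this section we first bound the length of a key obtained from a single copy of a source. All the work is done there. The bounds on the device-dependent and device-independent rates then follow by taking the source to be a tensor power.

\begin{theorem}\label{thm:single}
Let $0\le\eps<1$. If a protocol yields an $\eps$-secure key with $d$ values from a source $\zeta$, then
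\begin{equation}
(1-\eps)\log d\le\frac{I(A_1:\ldots:A_N|E)_\zeta}{N-1}+4.
\label{eq:single}
\end{equation}
\end{theorem}

\begin{proof}
Take the protocol as in Observation~\ref{obs:normal}. Put $V=(V_1,\ldots,V_N)$ and $I=I(A_1:\ldots:A_N|E)_\zeta$. By additivity the entropies of the seeds cancel, so $I=I(V_1:\ldots:V_N|E)$. Define
\begin{equation}
K:=\begin{cases}K_1&\text{if }K_1=\cdots=K_N,\\0&\text{otherwise,}\end{cases}
\end{equation}
and consider the list
\begin{equation}
W:=(C_1,\ldots,C_m,\,K,\,V_1,\ldots,V_N).
\end{equation}
Write $W_r$ for its $r$th entry and $W_{<r}$ for the earlier entries. We have $S(V_i|E)=S(V|E)-S(V|V_iE)$, and $V$ and $W$ determine each other. Hence, by the chain rule,
\begin{align}
I&=(N-1)S(W|E)-\sum_{i=1}^N S(W|V_iE)\nonumber\\
&=\sum_r\Big[(N-1)S(W_r|W_{<r}E)\nonumber\\
&\qquad\qquad-\sum_{i=1}^N S(W_r|V_iW_{<r}E)\Big].
\label{eq:expansion}
\end{align}

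Every entry $W_r$ other than $K$ is a function of $V_j$ and $W_{<r}$ for some $j$. In its bracket the term $i=j$ vanishes, and by (S3) each of the other $N-1$ subtracted terms is at most $S(W_r|W_{<r}E)$. So the bracket is nonnegative.

For the entry $K$ we have $W_{<r}=T$. Given $V_i$ and $T$, the variable $K$ can only be $K_i$ or $0$, so $S(K|V_iTE)\le1$ for every $i$. Keeping only this bracket, we obtain, with $F=TE$,
\begin{equation}
I\ge(N-1)S(K|F)-N.
\label{eq:upper}
\end{equation}

It remains to bound $S(K|F)$ from below, which we do as in Refs.~\cite{AF04,Win16}. The map $(K_1,\ldots,K_N)\mapsto K$ takes the ideal state~\eqref{eq:ideal} to a state $\pi_{KF}$ in which $K$ is uniform and independent of $F$. The actual state $\xi_{KF}$ is therefore at a trace distance $\delta\le\eps$ from $\pi$. Splitting $\xi-\pi$ into its positive and negative parts gives states $\alpha$ and $\beta$, classical on $K$, with
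\begin{equation}
\mu:=\frac{\pi+\delta\beta}{1+\delta}=\frac{\xi+\delta\alpha}{1+\delta}.
\end{equation}
If a bit $B$ labels the two components of a mixture, then (S1)--(S3) give
\begin{equation*}
S(K|BF)\le S(K|F)\le S(KB|F)\le S(K|BF)+1.
\end{equation*}
We apply the lower bound on $S(K|F)$ to the first mixture and the upper bound to the second:
\begin{align}
\log d&\le(1+\delta)S(K|F)_\mu\nonumber\\
&\le S(K|F)_\xi+\delta\log d+1+\delta.
\end{align}
Thus $(1-\eps)\log d\le S(K|F)_\xi+2$. Together with Eq.~\eqref{eq:upper} and $N/(N-1)\le2$, this proves Eq.~\eqref{eq:single}.
\end{proof}

We now pass to $n$ copies. For $\zeta=\zeta[\rho,\mathrm M]$, the last claim below is Theorem~1 of Ref.~\cite{HWD22}.

\begin{corollary}\label{cor:finite}
For every source $\zeta$, protocol $\mc P$, $n\ge1$, and $0\le\eps<1$,
\begin{equation}
\kappa^\eps_n(\mc P,\zeta)\le\frac1{1-\eps}\left(\frac{I_\downarrow(\zeta)}{N-1}+\frac4n\right).
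\label{eq:finite}
\end{equation}
In particular, $K_{DD}(\zeta)\le I_\downarrow(\zeta)/(N-1)$.
\end{corollary}

\begin{proof}
Fix a channel $\Lambda$ on $E$. The map $\Lambda^{\otimes n}$ commutes with $\mc P$, takes ideal states to ideal states, and does not increase the trace distance. So if $\mc P$ yields an $\eps$-secure key from $\zeta^{\otimes n}$, it also yields one from $\Lambda(\zeta)^{\otimes n}$, with the same $d$. By additivity, the multipartite information of the latter source is $nI(A_1:\ldots:A_N|E')_{\Lambda(\zeta)}$. Apply Theorem~\ref{thm:single}, divide by $n(1-\eps)$, and take the infimum over $\Lambda$.
\end{proof}

This gives the main result, Eq.~\eqref{eq:intro}.

\begin{theorem}[Theorem~2 of Ref.~\cite{HWD22}]\label{thm:main}
For every $N$-partite device $(\rho,\mc M)$ with finitely many outputs and every input tuple $\hx$,
\begin{align}
&K^{iid,\hx}_{DI,dev}(\rho,\mc M)\nonumber\\
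&\quad\le\frac1{N-1}\inf_{(\sigma,\mc L)=(\rho,\mc M)}E^c_{sq}\big(\sigma,\mc L(\hx)\big).
\label{eq:main}
\end{align}
The state $\sigma$ and the systems of Eve may be infinite dimensional.
\end{theorem}

\begin{proof}
Fix $(\sigma,\mc L)=(\rho,\mc M)$. This device is admissible in the inner infimum of Eq.~\eqref{eq:rate} for all $\eps$, $n$, and $\mc P$. For $\eps<1$, that infimum is thus at most the right-hand side of Eq.~\eqref{eq:finite} with $\zeta=\zeta[\sigma,\mc L(\hx)]$, which does not depend on $\mc P$. Let $n\to\infty$, then let $\eps\to0$, and finally take the infimum over $(\sigma,\mc L)$.
\end{proof}

Restricting $\Lambda$ to channels with classical output can only raise the bound. This gives the bound by the multipartite intrinsic information (Corollary~2 of Ref.~\cite{HWD22}).

Reference~\cite{HWD22} also treats two variants of Definition~\ref{def:rate}. In $K^{iid,\hx}_{DI,par}$, the attacking device has to reproduce, up to $\eps$, only the Bell violation and the quantum bit error rate of $(\rho,\mc M)$. In $K^{iid,broad}_{DI,dev}$, the input tuple of each copy is drawn independently from a distribution $p(\mathbf x)$ and announced to everyone, including Eve.

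\begin{corollary}[Theorem~3 and Proposition~2 of Ref.~\cite{HWD22}]
Inequality~\eqref{eq:main} holds for $K^{iid,\hx}_{DI,par}$, with the infimum taken over all devices that have the same Bell violation and error rate as $(\rho,\mc M)$. Moreover,
\begin{align}
&K^{iid,broad}_{DI,dev}(\rho,\mc M,p)\nonumber\\
&\le\frac1{N-1}\inf_{(\sigma,\mc L)=(\rho,\mc M)}\sum_{\mathbf x}p(\mathbf x)E^c_{sq}\big(\sigma,\mc L(\mathbf x)\big).
\end{align}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} needs only that the fixed device be admissible for every $\eps$, which gives the first claim. For the second, the source $\zeta$ is the mixture of the sources $\zeta[\sigma,\mc L(\mathbf x)]$ with weights $p(\mathbf x)$, where everyone holds a copy of $\mathbf x$. Let Eve keep $\mathbf x$ and apply a channel $\Lambda_{\mathbf x}$ to $E$. By (S1), the multipartite information is then the average of its values for fixed $\mathbf x$. The channels $\Lambda_{\mathbf x}$ can be chosen separately, so $I_\downarrow(\zeta)\le\sum_{\mathbf x}p(\mathbf x)E^c_{sq}(\sigma,\mc L(\mathbf x))$. We conclude as in Theorem~\ref{thm:main}.
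\end{proof}

\begin{remark}
Theorem~\ref{thm:single} is tight up to the additive constant. Let the parties hold an ideal key with probability $1-\eps$ and the value $0$ otherwise, and let Eve know only which case occurred. This source is itself an $\eps$-secure key, and its multipartite information is $(N-1)(1-\eps)\log d$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the reduced c-squashed entanglement bound on the iid DI-CKA rate from the identity~\eqref{eq:expansion}. Its consequence~\eqref{eq:upper} holds whether or not the keys are secure. Security is used once, to estimate the entropy of the single register $K$. This is why neither the length of the communication nor the dimension of the adversary has to be controlled. The only nonelementary inequality behind the proof is (S3), and the bound itself implies it: for $N=2$, Corollary~\ref{cor:finite} gives $I(A_1:A_2|E)\ge0$ for every source.

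Like the original theorem, ours concerns the limit $\eps\to0$. Our argument does not decide whether the factor $1/(1-\eps)$ in Eq.~\eqref{eq:finite} can be removed as $n\to\infty$. We have not revisited the separate results of Ref.~\cite{HWD22} on the gap between the device-dependent and DI rates, or on genuine nonlocality and entanglement.

\appendix

\section{Protocols acting on classical data}\label{app:protocols}

Here we prove Observation~\ref{obs:normal}, allowing the local operations to be quantum. By inserting blank messages we may fix the order of the speakers. At the end, let each party measure its key register in the computational basis and replace any value outside $\{0,\ldots,d-1\}$ by $0$. This leaves ideal states unchanged, so the key stays $\eps$-secure.

Condition on the values $\mathbf a=(a_1,\ldots,a_N)$ of the source and on the messages $t$ sent so far. The joint state then has the form $\bigotimes_i\gamma_i(a_i,t)\otimes\zeta_E^{\mathbf a}$. Indeed, this holds initially, and a local operation or measurement changes only the factor on which it acts. Hence the next message, sent by party $j$, has a distribution that depends only on $(a_j,t)$. Likewise, the final keys are conditionally independent, and the distribution of $K_i$ depends only on $(a_i,t)$.

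Let $R_i$ be a table of independent samples, one for each of the finitely many pairs $(a_i,t)$ at which party $i$ sends a message or outputs its key. Reading the messages and keys from these tables reproduces their joint distribution given $\mathbf a$, and therefore the output state.

\section{Infinite-dimensional adversary}\label{app:infinite}

Facts (S1)--(S3) pass from finite-dimensional to separable $F$ by a standard truncation (cf.~Ref.~\cite{Kuz11}). Let $P_k$ project onto the first $k$ vectors of an orthonormal basis $|1\rangle,|2\rangle,\ldots$ of $F$, and define the channel
\begin{equation}
\Phi_k(\gamma):=P_k\gamma P_k+\Tr[\gamma-P_k\gamma P_k]\,\proj{1}.
\end{equation}
Then $(\id\otimes\Phi_k)(\gamma)\to\gamma$ in trace norm for every state $\gamma$. The relative entropy does not increase under channels~\cite{Lin75} and is jointly lower semicontinuous in trace norm~\cite{Weh78}. So every entropy of the form~\eqref{eq:entropy} is the limit of its values after $\Phi_k$ is applied to $F$. Each of (S1)--(S3) is a relation among finitely many such entropies, and so it survives the limit. For additivity, one truncates each tensor factor separately.

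\end{document}
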